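\documentclass[10pt, conference, compsocconf]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,norelsize]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\T}{\mathcal{T}}
\newcommand{\fst}{\mathrm{first}}
\newcommand{\lst}{\mathrm{last}}
\newcommand{\md}{\mathrm{mid}}

\begin{document}

\title{Round-Optimal Pipelining of a Reduction\\ Without Commutativity or Associativity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reduction of $q$ segments on $p$ processors needs $\lceil\log_2p\rceil+q-1$ communication rounds in a one-ported, bidirectional, fully connected system. The algorithms known to attain this bound reorder the operands, so they require an associative and commutative operation. We show that optimal pipelining needs neither property. Any prescribed parenthesization of height $h$ can be evaluated for all $q$ segments, at any root, in $h+q-1$ rounds. This is optimal when each received segment is combined at most once, on arrival. In particular, every associative operation can be reduced in rank order in $\lceil\log_2p\rceil+q-1$ rounds, for all $p$ and $q$. The best previous algorithm for this problem takes $2\log_2p+q+O(1)$ rounds. The schedule has a closed form in terms of the Gray code. In each round at most one message enters and one leaves each subtree, so the algorithm also runs without contention on a hierarchy of switches that the parenthesization respects. For a unidirectional system with root $0$, a variant reduces in rank order in $\lceil\log_2p\rceil+2(q-1)$ rounds, which is optimal for odd $p$.
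\end{abstract}

\section{Introduction}\label{intro}
In a reduction (MPI\_Reduce), each of $p$ processors holds a vector, and the entry-wise product $a_0\circ a_1\circ\dots\circ a_{p-1}$ has to be formed on a root processor. Long vectors are split into $q$ segments, which are pipelined. If a processor can send one segment and receive one segment per round, then at least $L+q-1$ rounds are needed, where $L=\lceil\log_2p\rceil$.

Lowery and Langou~\cite{LL} gave greedy algorithms for this problem and found by simulation that their bidirectional algorithm meets the bound. An optimal broadcast run backwards provably meets it~\cite{BKS,TR,Traff24}. However, these algorithms combine the inputs in an order that changes from segment to segment, and they all assume that $\circ$ is associative and commutative. Both assumptions matter. MPI libraries must support user operations that do not commute~\cite{MPI}. Floating-point addition is not associative, and the simplest way to make a sum reproducible is to fix its parenthesization~\cite{Stelz,Hoefler}. To our knowledge, the best pipelined algorithm for a non-commutative operation has been the two-tree algorithm~\cite{SST}, whose latency term is twice the lower bound.

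We present one algorithm, called \emph{flip-ring}, that removes both assumptions at no cost in rounds.

For a bidirectional system, flip-ring takes any binary tree of height $h$ whose leaves are the processors. It evaluates exactly this expression for every segment and delivers the results to any chosen root in $h+q-1$ rounds. No algorithm that combines once per received segment does better (Theorem~\ref{main}). With a balanced tree we obtain a reduction in rank order in $L+q-1$ rounds for every $p$, $q$ and root. The result of the computation depends neither on $q$ nor on the root. After $O(\log p)$ preprocessing, a processor finds its partners with a constant number of word operations per round (Theorem~\ref{gray}).

For a unidirectional system with root $0$, we reduce an associative operation in rank order in $L+2(q-1)$ rounds. For odd $p$ this is optimal even among algorithms that use commutativity and process the segments out of order. For even $p$ it is within $\lceil 2(q-1)/p\rceil$ rounds of optimal (Theorem~\ref{uni}).

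Finally, the algorithm does not need a fully connected network, provided that the time of a message is independent of its route and the ranks follow the network. On a regular $D$-level tree of switches whose links carry only one message in each direction, it is within $D-1$ rounds of the bound for a fully connected network. On every connected network it attains this bound if the links carry $L$ messages, and $\Omega(L)$ is necessary on a linear array when $q\ge L$ (Theorems~\ref{net} and~\ref{line}). We also extend the method to $k$-ported processors and $(k+1)$-ary trees (Theorem~\ref{kport}).

\section{Model}\label{model}
There are $p\ge2$ processors with ranks $0,\dots,p-1$. One of them, $r$, is the root. The message has size $m$ and is split into $q$ segments of size $s$, numbered $0,\dots,q-1$. The input of processor $x$ for segment $j$ is $a_x^j$. A \emph{value} is an input, or an expression built with $\circ$ from inputs of one segment.

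Communication proceeds in rounds. In a \emph{bidirectional} system, a processor may send one value that it holds at the start of the round and receive one value, possibly from a different partner. It may then combine the received value, on either side, with one value that it holds. In a \emph{unidirectional} system a processor may send or receive in a round, but not both. As in~\cite{LL}, a communication takes time $t_{comm}=\alpha+\beta s$ and a combination takes time $t_{comp}=\gamma s$. The system is homogeneous and, until Section~\ref{arch}, fully connected. Throughout the paper, \emph{optimal} refers to the number of rounds for a given $q$.

A \emph{reduction tree} $\T$ is a binary tree whose leaves are the processors and whose internal nodes each have a left and a right child. We call its highest node $\omega$ the \emph{top}, to distinguish it from the root processor. For a leaf $x$ put $V_j(x)=a_x^j$. For a node $v$ with left child $v'$ and right child $v''$ put
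\[ V_j(v)=V_j(v')\circ V_j(v''). \]
An algorithm \emph{evaluates} $\T$ if the root ends with $V_j(\omega)$ for all $j$. No algebraic law is assumed of $\circ$. If $\T$ has height $h$, the \emph{level} of a node is $\ell(v)=h-\mathrm{depth}(v)$. Thus $\omega$ has level $h$, a child is exactly one level below its parent, and internal nodes have level at least $1$.

If $\circ$ is associative, we may evaluate any tree whose leaves are $0,\dots,p-1$ from left to right. This is a reduction \emph{in rank order}. If $\circ$ is also commutative, any reduction tree will do. In both cases the tree may depend on the segment.

\section{Collective Communications and Related Work}\label{cc}
Reversing the time and the direction of all messages turns a reduction into a broadcast. It turns a broadcast into a reduction for an associative and commutative operation.

Johnsson and Ho~\cite{JH} pipeline a broadcast over edge-disjoint binomial trees of the hypercube. Broadcasts in exactly $L+q-1$ rounds for general $p$ were developed by Kwon and Chwa~\cite{KC}, Bar-Noy et al.~\cite{BKS}, Tr\"aff and Ripke~\cite{TR}, and Jia~\cite{Jia}. Tr\"aff~\cite{Traff24} computes such schedules in $O(\log p)$ time per processor and derives round-optimal reductions for commutative operations. We borrow from these algorithms the device of treating one segment differently from the rest in order to save a round. The optimal broadcast time in a unidirectional system was determined by Farley~\cite{Farley} and by Cockayne and Thomason~\cite{CT}.

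Lowery and Langou~\cite{LL} account for the computation time. They prove that their unidirectional algorithm is the fastest among those that reduce the segments in order. They conjecture that their bidirectional algorithm (bi-greedy) is always as fast as a reverse optimal broadcast.

The closest work for non-commutative operations is that of Sanders et al.~\cite{SST}. They reach full bandwidth by making each processor a leaf for some segments and an inner node for others, using two fixed trees. Our algorithm also varies the role of a processor with the segment, but it keeps the expression fixed and changes the communication pattern in every round.

Farley~\cite{FarleyLine} showed that a single message can be broadcast in $L$ rounds on every connected network if calls may follow edge-disjoint paths. Patarasuk and Yuan~\cite{PY} use a ring that follows the leaves of a tree network to obtain a contention-free all-reduce. Their ring is fixed, and the latency term is linear in $p$. Bar-Noy and Ho~\cite{BH} give a $k$-ported broadcast that is within one round of optimal.

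\section{Standard Algorithms}\label{standard}
Table~\ref{rounds} lists the algorithms with which flip-ring should be compared.

\paragraph{Pipeline} Every segment travels along the chain $p-1,\dots,0$. The bandwidth term is optimal, but the first result needs $p-1$ rounds.

\paragraph{Binary} The processors form a binary tree numbered in preorder. An inner processor receives two values for each segment, which doubles the bandwidth term.

\paragraph{Two-tree} The segments alternate between two binary trees such that the inner processors of one are leaves of the other~\cite{SST}. This restores the bandwidth term, but a segment can spend two rounds on each level.

\paragraph{Reverse broadcast} In the hypercube algorithm, successive segments start in successive dimensions. Most segments therefore begin by combining inputs whose ranks are not adjacent, and commutativity is needed.

\begin{table*}[t]
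\centering
\begin{tabular}{|l|l|l|}
\hline
Algorithm & Rounds & Expression evaluated\\ \hline
Pipeline & $p+q-2$ & rank order, nested to the right\\
Binary & $2\log_2p+2q+O(1)$ & rank order\\
Two-tree~\cite{SST} & $2\log_2p+q+O(1)$ & rank order, two parenthesizations\\
Reverse optimal broadcast~\cite{TR,Traff24} & $\lceil\log_2p\rceil+q-1$ & operands permuted, depending on the segment\\ \hline
Flip-ring, balanced tree & $\lceil\log_2p\rceil+q-1$ & rank order, one parenthesization\\
Flip-ring, general tree & $h+q-1$ & any prescribed tree of height $h$\\ \hline
\end{tabular}
\caption{Pipelined reduction algorithms in a bidirectional system. The first three rows are for root $0$.}\label{rounds}
\end{table*}

\subsection{Lower bounds}
The following counting arguments are standard~\cite{Farley,BKS}. We give them in the form that we need.

\begin{lemma}\label{lbbi}
Evaluating a reduction tree of height $h$ takes at least $h+q-1$ rounds. Every reduction takes at least $L+q-1$ rounds, even if $\circ$ is associative and commutative.
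\end{lemma}
\begin{proof}
By induction, a value that exists after round $t$ is an expression of height at most $t$. The root completes at most one segment per round. This gives the first claim. The second follows in the same way, because every binary tree with $p$ leaves has height at least $L$.
\end{proof}

The second claim remains true with unlimited local computation, since after $t$ rounds a processor has heard from at most $2^t$ processors, itself included.

\begin{lemma}\label{lbuni}
In a unidirectional system, every reduction takes at least $L+2(q-1)$ rounds if $p$ is odd, and at least $L+2(q-1)-\lceil2(q-1)/p\rceil$ rounds if $p$ is even.
\end{lemma}
\begin{proof}
Let $R\ge L$ be the number of rounds. Call a message \emph{useful} if its receiver is the root or reaches the root by a chain of later messages. Every non-root processor sends a useful message for every segment. At most $2^i$ processors, including the root, reach the root within the last $i$ rounds. Hence the last $L-1$ rounds contain at most $2^{L-1}-1<p-1$ useful messages. Each other round contains at most $\lfloor p/2\rfloor$, so
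\[ (R-L+1)\lfloor p/2\rfloor>(q-1)(p-1). \]
Both claims follow, since $R$ is an integer.
\end{proof}

\section{A Ring Algorithm for a Bidirectional System}\label{algor}
Suppose that one new segment starts in each round and that every segment climbs one level of $\T$ per round. A processor then has two values to deal with in a round: a fresh input, and the partial result that it formed in the previous round. Each value has to meet its sibling. If we join two processors whenever they hold siblings, every processor has degree two, so the graph consists of cycles. By orienting the cycles we let each processor send one value and receive one. Each processor again forms one partial result, and the situation repeats. At the root, the delivery of a finished segment takes the place of the partial result. We now construct these cycles explicitly.

An order of the processors is \emph{compatible} with $\T$ if the leaves below every node are consecutive. Such an order is specified by declaring, at each internal node, one child to be \emph{leading} and the other \emph{trailing}. This choice governs only the communication. The value of the left child is always the left operand.

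Let $\pi_0$ be any compatible order that begins with $r$. We obtain $\pi_t$ from $\pi_{t-1}$ by working down from the top.

\medskip
\noindent\textbf{Flip rule.} The top keeps the order of its two children. Any other internal node keeps the order of its children if it is itself leading in the new order $\pi_t$, and exchanges them if it is trailing in $\pi_t$.
\medskip

Let $\fst_t(v)$ and $\lst_t(v)$ be the first and the last leaf below $v$ in $\pi_t$. For an internal node $v$, let $\md_t(v)$ be the first leaf of its trailing child. For a leaf $x$, all three are $x$. Algorithm~\ref{flipring} gives the schedule, and Table~\ref{example} shows an example.

\begin{algorithm}[h]
\DontPrintSemicolon
\For{$t=1$ \KwTo $h+q-1$}{
  obtain $\pi_t$ from $\pi_{t-1}$ by the flip rule\;
  \tcp{all sends are simultaneous}
  \ForEach{internal node $v$, with leading child $u$ and trailing child $w$ in $\pi_t$}{
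    $j=t+1-\ell(v)$\;
    \If{$1\le j\le q-1$}{
      (A) $\lst_t(u)$ sends $V_j(u)$ to $\fst_t(w)$, which forms $V_j(v)$\;
    }
    \If{$\ell(v)=t$}{
      (B) $\lst_t(v)$ sends $V_0(w)$ to $\fst_t(v)$, which forms $V_0(v)$\;
    }
  }
  \If{$t>h$}{
    (C) $\lst_t(\omega)$ sends $V_{t-h}(\omega)$ to $r$\;
  }
}
\caption{Flip-ring Schedule}\label{flipring}
\end{algorithm}

\begin{table*}[t]
\centering
\begin{tabular}{|c|c|l|l|l|l|}
\hline
$t$ & $\pi_t$ and its rings & Segment 0 & Segment 1 & Segment 2 & Segment 3\\ \hline
1 & 0 1 (4 5) (3 2) & $5\to4$, $2\to3$ & $4\to5$, $3\to2$ & & \\
2 & (0 1) (3 2 5 4) & $1\to0$, $4\to3$ & $0\to1$, $2\to5$ & $3\to2$, $5\to4$ & \\
3 & (0 1 5 4 2 3) & $3\to0$ & $1\to5$ & $0\to1$, $4\to2$ & $5\to4$, $2\to3$\\
4 & (0 1 2 3 4 5) & & $5\Rightarrow0$ & $1\to2$ & $0\to1$, $3\to4$\\
5 & (0 1 4 5 3 2) & & & $2\Rightarrow0$ & $1\to4$\\
6 & (0 1 3 2 5 4) & & & & $4\Rightarrow0$\\ \hline
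\end{tabular}
\caption{Flip-ring for $(a_0\circ a_1)\circ((a_2\circ a_3)\circ(a_4\circ a_5))$ with $r=0$, $q=4$ and $\pi_0=0\,1\,2\,3\,4\,5$. A double arrow is a message of type (C).}\label{example}
\end{table*}

\subsection{Proof of Optimality}\label{proof}

\begin{lemma}\label{ends}
Let $t\ge1$. If $v$ is the top or is leading in $\pi_t$, then
\[ \fst_t(v)=\fst_{t-1}(v),\quad \lst_t(v)=\md_{t-1}(v). \]
If $v$ is trailing in $\pi_t$, then
\[ \fst_t(v)=\md_{t-1}(v),\quad \lst_t(v)=\fst_{t-1}(v). \]
In particular, every $\pi_t$ begins with $r$.
\end{lemma}
\begin{proof}
We use induction from the leaves, where the claim is trivial. Let $v$ have leading child $u$ and trailing child $w$ in $\pi_t$. The induction hypothesis gives
\begin{equation}\label{outer}
\begin{aligned}
\fst_t(v)&=\fst_t(u)=\fst_{t-1}(u),\\
\lst_t(v)&=\lst_t(w)=\fst_{t-1}(w).
\end{aligned}
\end{equation}
If $v$ is the top or is leading, then $u$ was also leading in $\pi_{t-1}$. The right-hand sides are then $\fst_{t-1}(v)$ and $\md_{t-1}(v)$. Otherwise $w$ was leading in $\pi_{t-1}$, and they are $\md_{t-1}(v)$ and $\fst_{t-1}(v)$.
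\end{proof}

\begin{lemma}\label{avail}
In Algorithm~\ref{flipring}, every sender holds the value that it has to send, and every receiver in (A) and (B) holds the other operand. The root holds $V_j(\omega)$ after round $h+j$, for $0\le j\le q-1$.
\end{lemma}
\begin{proof}
We use induction on $t$. Let $z$ be a child of $v$. If $z$ is a leaf, then processor $z=\md_{t-1}(z)=\fst_{t-1}(z)$ holds all values $V_j(z)$ from the start. If $z$ is internal, then $\ell(z)=\ell(v)-1$, so $z$ was evaluated for the same segment in round $t-1$. Its value was formed on $\md_{t-1}(z)$ in case (A), and on $\fst_{t-1}(z)$ in case (B).

In case (A), the operands $V_j(u)$ and $V_j(w)$ are thus on $\md_{t-1}(u)$ and $\md_{t-1}(w)$. By Lemma~\ref{ends}, these processors are $\lst_t(u)$ and $\fst_t(w)$.

In case (B), the operands $V_0(u)$ and $V_0(w)$ are on $\fst_{t-1}(u)$ and $\fst_{t-1}(w)$. By~\eqref{outer}, these processors are $\fst_t(v)$ and $\lst_t(v)$. In particular, $V_0(\omega)$ is formed on $\fst_h(\omega)=r$ in round $h$.

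In case (C), the value $V_{t-h}(\omega)$ was formed by (A) in round $t-1$ on $\md_{t-1}(\omega)$. By Lemma~\ref{ends}, this processor is $\lst_t(\omega)$.
\end{proof}

For each internal node $z$ of level $\min(t,h)$, join the leaves below $z$ into a directed cycle in the order $\pi_t$. We call these cycles the \emph{rings} of round $t$. They are pairwise disjoint. The arc from $\lst_t(z)$ to $\fst_t(z)$ is the \emph{closing arc} of its ring. The remaining arcs of the ring correspond one-to-one to the internal nodes $v$ of the subtree of $z$: the arc of $v$ goes from the last leaf of its leading child to the first leaf of its trailing child.

\begin{lemma}\label{rings}
The messages of round $t$ follow distinct arcs of the rings of round $t$. For every node $v$ of $\T$, at most one message leaves and at most one enters the set of leaves below $v$.
\end{lemma}
\begin{proof}
A message (A) at $v$ has $j\ge1$, so $\ell(v)\le\min(t,h)$. Hence $v$ lies in the subtree of a node of level $\min(t,h)$, and the message follows the arc of $v$. For $t\le h$, the messages (B) follow the closing arcs and there is no message (C). For $t>h$, there is no message (B), and (C) follows the closing arc because $r=\fst_t(\omega)$.

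If $\ell(v)\ge\min(t,h)$, each ring lies entirely inside or entirely outside the set of leaves below $v$. Otherwise these leaves form a consecutive part of one ring. The second claim holds in both cases.
\end{proof}

\begin{theorem}\label{main}
In a bidirectional, fully connected system, for every reduction tree $\T$ of height $h$, every root and every $q\ge1$, flip-ring evaluates $\T$ in $h+q-1$ rounds, and this is optimal. In particular, every associative operation can be reduced in rank order in $\lceil\log_2p\rceil+q-1$ rounds, which is optimal even for commutative operations.
\end{theorem}
\begin{proof}
Lemma~\ref{rings}, applied to the leaves, shows that every processor sends at most one value and receives at most one value per round. It combines only on receipt. By Lemma~\ref{avail}, the schedule evaluates $\T$ in $h+q-1$ rounds. For the second claim, take a tree of height $L$ with the leaves in rank order. Optimality is Lemma~\ref{lbbi}.
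\end{proof}

\subsection{Computing the Schedule}\label{compute}
The orders $\pi_t$ need not be stored when the tree is balanced. Start with the complete binary tree of height $L$, and give its leaves the \emph{labels} $0,\dots,2^L-1$. Put $b=p-2^{L-1}$. Label $z$ belongs to processor $z$ if $z<2b$, and to processor $b+\lfloor z/2\rfloor$ otherwise. A processor thus owns one label or two sibling labels. Replacing each such pair by a single leaf gives a reduction tree $\T_p$ of height $L$ in rank order. Let $\rho$ be a label of the root.

We write $\oplus$ for bitwise exclusive or, and $G(y)=y\oplus\lfloor y/2\rfloor$ for the reflected Gray code on $L$-bit words.

\begin{theorem}\label{gray}
The following is a flip-ring schedule for $\T_p$. In round $t$, put $d=\min(t,L)$. For a label $z$, let $y=G^{-t}(z\oplus\rho)$, and let $n$ be the number of trailing ones among the last $d$ bits of $y$. Then $z$ sends its value of segment $t-n$ to the label
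\begin{equation}\label{partner}
z\oplus G^t\bigl(2^{\min(n+1,d)}-1\bigr).
\end{equation}
The same formulae with trailing zeros give the segment that $z$ receives and its sender. A message is omitted if its segment number is at least $q$, or if both labels have the same owner.

With shifts, bitwise operations and counting trailing zeros as word operations, a processor needs $O(\log p)$ operations for preprocessing and $O(1)$ per round.
\end{theorem}
\begin{proof}
Consider the complete tree first. Let $\pi_0$ place label $y\oplus\rho$ at position $y$. This order is compatible and begins with $\rho$. Let $y_1\dots y_L$ and $y'_1\dots y'_L$ be the positions of a leaf in $\pi_{t-1}$ and $\pi_t$, most significant bit first. Bit $i$ is $1$ exactly when the ancestor at depth $i$ is trailing. The flip rule says that $y'_1=y_1$ and $y'_{i+1}=y_{i+1}\oplus y'_i$, that is, $y=G(y')$. Hence position $y$ of $\pi_t$ holds the label $G^t(y)\oplus\rho$.

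A ring consists of the positions that agree outside their last $d$ bits. If $n<d$, the successor of $y$ is $y\oplus(2^{n+1}-1)$. The arc belongs to a node of level $n+1$, so it carries segment $t-n$. If $n=d$, the arc is the closing arc. It leads to $y\oplus(2^d-1)$ and carries segment $t-d$. Since $G$ is linear over $\mathbb{F}_2$, we obtain~\eqref{partner}. Predecessors are treated symmetrically.

The flip rule at a node does not depend on what lies below its children. So the schedule for $\T_p$ is that of the complete tree without the messages inside the replaced pairs.

Finally, $G=I+S$, where the shift $S$ satisfies $S^L=0$. Thus $G^P=I+S^P=I$ for the least power of two $P\ge L$. A table of the $P<2L$ words $G^i(z\oplus\rho)$ therefore gives $y$ in every round. Since $G$ commutes with $S$, the mask in~\eqref{partner} is a shift of $G^t(2^L-1)$, and this word is updated by one application of $G$ per round.
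\end{proof}

\subsection{Theoretical Results}\label{theor}
With the tree $\T_p$, flip-ring takes time at most
\[ (L+q-1)(\alpha+\beta s+\gamma s). \]
For $p>2$, ignoring the rounding of $q=m/s$, the best segment size gives
\[ T_{opt}=\left[\bigl((L-1)\alpha\bigr)^{1/2}+\bigl(m(\beta+\gamma)\bigr)^{1/2}\right]^2. \]
This is the time conjectured in~\cite{LL} for bi-greedy with a commutative operation. We do not settle that conjecture, which concerns a different schedule. For the two-tree algorithm, $L-1$ is replaced by $2\log_2p+O(1)$.

A partial result is sent or consumed in the round after it is formed. Two buffers of size $s$ therefore suffice in addition to the input and the output. Run backwards, flip-ring is a broadcast in $L+q-1$ rounds, so Section~\ref{proof} also gives a short proof of the known broadcast theorem for arbitrary $p$.

\section{Unidirectional System}\label{unidir}
Simulating each ring by two unidirectional rounds would double the latency term. This can be avoided by choosing a tree in which every leaf has another leaf as its sibling.

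\begin{theorem}\label{uni}
Consider a unidirectional, fully connected system in which $p$ is even or $r=0$. Every associative operation can be reduced in rank order in $L+2(q-1)$ rounds. Among all algorithms, including those for commutative operations, this is optimal if $p$ is odd, and within $\lceil2(q-1)/p\rceil$ rounds of optimal if $p$ is even.
\end{theorem}
\begin{proof}
Let $p$ be even. Make $2i$ and $2i+1$ siblings, and call their parent a \emph{pair}. A balanced tree over the $p/2$ pairs gives a reduction tree of height $1+\lceil\log_2(p/2)\rceil=L$. Consider flip-ring on this tree.

Call a message \emph{local} if it is of type (A) or (B) at a pair. There is one local message per pair and segment, and both its operands are inputs. We can therefore perform all local messages in $q$ initial rounds, one segment per round, in the directions that flip-ring prescribes.

Round $1$ of flip-ring contains only local messages. In a round $t\ge2$, a non-local message goes from the last leaf of an internal node to the first leaf of an internal node. Its sender is thus the trailing leaf of a pair in $\pi_t$, and its receiver is the leading leaf of a pair. No processor is both, so the non-local messages of round $t$ form a unidirectional round. The total is $q+(L+q-2)$ rounds.

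Now let $p$ be odd and $r=0$. Pair $0$ with a fictitious processor $0'$, and pair $1$ with $2$, $3$ with $4$, and so on. The height is still $L$, because $p+1\le2^L$. Processor $0$ is first in every $\pi_t$, so $0'$ is always trailing in its pair and receives no non-local message. Flip-ring places the value of this pair on $0$ for segment $0$, and on $0'$ for the other segments.

Define that value to be $a_0^0$ for segment $0$, and the empty product for the other segments. Then all messages to and from $0'$ can be omitted, since a processor that would receive an empty product just keeps its own operand. For $j\ge1$, the root receives $a_1^j\circ\dots\circ a_{p-1}^j$ in a message (C) and multiplies it on the left by $a_0^j$.

The optimality statements follow from Lemma~\ref{lbuni}.
\end{proof}

This variant stores up to $q$ early values per processor. If the combination of a local message is postponed to its original flip-ring round, then all computation fits into $L+q-1$ steps. The time in the linear model is then at most
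\[ L(t_{comm}+t_{comp})+(q-1)(2t_{comm}+t_{comp}). \]

\section{Other Architectures}\label{arch}

\subsection{Networks That Are Not Fully Connected}
We return to bidirectional processors. A \emph{network} is a connected graph whose vertices are the processors and, possibly, switches. As in~\cite{FarleyLine}, a message may follow any path within one round, without involving the processors along the way. The network has \emph{width} $w$ if each link carries up to $w$ messages in each direction per round. Lemma~\ref{lbbi} holds for every network.

\begin{theorem}\label{net}
Let $\circ$ be associative, and let the root and $q$ be arbitrary.
\begin{enumerate}
\item[(i)] Suppose that the network is a rooted tree of width $1$ with the processors as leaves, all at depth $D$, ranked from left to right. Suppose that each switch at depth $i$ has $n_i$ children. Then a reduction in rank order can be done in
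\[ \sum_{i=0}^{D-1}\lceil\log_2n_i\rceil+q-1\;\le\;(L+q-1)+(D-1) \]
rounds. The left side equals $L+q-1$ if at most one $n_i$ is not a power of two.
\item[(ii)] On any network of width $L$, with the processors ranked in a preorder of a spanning tree, a reduction in rank order can be done in $L+q-1$ rounds.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Replace each switch at depth $i$ by a binary tree of height $\lceil\log_2n_i\rceil$ over its children, keeping their order. This gives a reduction tree in rank order, of height $\sum_i\lceil\log_2n_i\rceil<\log_2p+D$. Each link of the network separates the leaves below one node of this tree from the other leaves. By Lemma~\ref{rings}, flip-ring uses it at most once in each direction per round.

(ii) Run flip-ring on $\T_p$ and route along the spanning tree. Each link separates an interval $I$ of ranks from the other ranks. Call a node of $\T_p$ \emph{split} if it has leaves both inside and outside $I$. Each level has at most two split nodes, and level $L$ has at most one. An arc that crosses the link is the arc of a split node or the closing arc of the ring of a split node. In a round $t<L$ there are at most $2t+2\le2L$ such arcs. In a round $t\ge L$ there are at most $2(L-1)+2=2L$. A ring crosses the link equally often in the two directions, so at most $L$ messages cross it in each.
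\end{proof}

For a single segment, width $1$ is enough to broadcast in $L$ rounds on any connected graph of processors~\cite{FarleyLine}. With pipelining, the width in (ii) is best possible up to a constant factor. The argument is in the spirit of the trade-off between depth and weight for spanning trees of points on a line~\cite{DES}.

\begin{theorem}\label{line}
There is a constant $c>0$ with the following property. If $q\ge L$ and a reduction on a linear array of $p$ processors of width $w$ takes $L+q-1$ rounds, then $w\ge cL$. This holds even if $\circ$ is associative and commutative.
\end{theorem}
\begin{proof}
Number the processors along the array. Tracing the result of segment $j$ back to the inputs gives each $a_x^j$ a \emph{route}, the sequence of messages that carry it to the root. Each input occurs once in the result, so two routes that share a message coincide from that message on. For $x\ne r$, let $\sigma_j(x)$ be the round of the first message of the route. Let $\tau_j$ be the round in which the root completes segment $j$. Let $\nu_j(x)$ be the number of messages of segment $j$ that use a link incident to $x$.

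For fixed $x$, the $\sigma_j(x)$ are distinct and positive. The $\tau_j$ are distinct and at most $L+q-1$. Hence
\[ \sum_j\bigl(\tau_j-\sigma_j(x)+1\bigr)\le qL. \]
Moreover, $\sum_j\nu_j(x)\le4w(L+q-1)\le8wq$. Put $H=4L$ and $W=32w$. Call $x$ \emph{good} for $j$ if $\tau_j-\sigma_j(x)+1\le H$ and $\nu_j(x)\le W$. Every $x\ne r$ is good for at least half of the segments. We fix a segment $j$ with at least $(p-1)/2\ge2^{L-2}$ good processors, and we count them by an encoding.

Let $x$ be good, and let $e_1$ be the last message of its route. Suppose that $e_i$ is a message of this route, with receiver $y$. Among the processors whose routes contain $e_i$, let $x_i$ be the largest if $y\le x$, and the smallest otherwise. Let $Q_i$ be the route of $x_i$ up to and including $e_i$. Let $e'_i$ be the earliest message of $Q_i$ that lies on the route of $x$. If $e'_i$ is the first message of the route of $x$, stop. Otherwise let $e_{i+1}$ be the message that precedes $e'_i$ on the route of $x$.

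Processor $x$ lies between $x_i$ and $y$, so some message of $Q_i$ uses a link incident to $x$. The $Q_i$ are pairwise disjoint: a route that meets $Q_{i'}$ for some $i'>i$ contains $e_{i+1}$, and the route of $x_i$ does not. The process therefore stops at some step $n\le W$.

Record the rounds of $e_1,\dots,e_n$, the rounds of $e'_1,\dots,e'_n$, and the $n$ choices between largest and smallest. Each list of rounds is strictly decreasing and lies among the $H$ rounds ending with $\tau_j$. The record determines $x$, as follows. The message $e_1$ is the one that the root receives in the recorded round. The message $e_i$ and the $i$th choice determine $Q_i$, and the round of $e'_i$ identifies it within $Q_i$. The message $e_{i+1}$ is the one that the sender of $e'_i$ receives in the recorded round. Finally, $x$ is the sender of $e'_n$.

If $W\ge H$, then $w\ge L/8$. Otherwise,
\[ 2^{L-2}\le\sum_{n\le W}2^n\binom{H}{n}^2\le2^W\Bigl(\frac{\mathrm{e}H}{W}\Bigr)^{2W}. \]
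With $\varepsilon=W/H=8w/L$ and $L\ge4$, taking logarithms gives
\[ \tfrac12\le4\varepsilon\bigl(1+2\log_2(\mathrm{e}/\varepsilon)\bigr). \]
The right side tends to $0$ with $\varepsilon$, so $\varepsilon$ is bounded below by a positive constant. The case $L<4$ is trivial, because $w\ge1$.
\end{proof}

\subsection{Multi-port Systems}
In a $k$-ported system, a processor may send $k$ values and receive $k$ values in a round, and then apply $\circ$ up to $k$ times. The degree argument at the start of Section~\ref{algor} carries over, with perfect matchings in place of oriented cycles.

\begin{theorem}\label{kport}
Let $\T$ be an ordered tree of height $h$ whose leaves are the processors and whose internal nodes have exactly $k+1$ children. The value of a node is a prescribed product of the values of its children. In a $k$-ported, fully connected system, $\T$ can be evaluated at any root in $h+\lceil(q-1)/k\rceil$ rounds. If $p=(k+1)^h$, then no reduction takes fewer rounds.
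\end{theorem}
\begin{proof}
Group the segments $1,2,\dots$ into batches of $k$, numbered from $1$. We schedule infinitely many batches and afterwards delete the segments $j\ge q$. Node $v$ is evaluated for segment $0$ in round $\ell(v)$, and for the segments of batch $i$ in round $\ell(v)+i-1$. Batch $i$ is delivered to the root in round $h+i$.

A \emph{task} is either the evaluation of one node for one segment or the delivery of one batch. The operands of a delivery are its $k$ results and a dummy held by the root. Every task thus has $k+1$ operands. A processor is \emph{active} in round $t$ if its level as a leaf is less than $t$. We show by induction that the tasks of round $t$ can be performed one on each active processor, in such a way that an active root performs a task of segment $0$ if $t\le h$, and the delivery if $t>h$.

A processor of level $t-1$ holds $k+1$ operands of round $t$, namely its inputs for segment $0$ and batch $1$. Any other active processor holds $k$ inputs of one batch and the outcome of its task in round $t-1$. For the root and $t>h$, the dummy replaces this outcome. These are all the operands of round $t$. Taking them as edges gives a $(k+1)$-regular bipartite multigraph between the active processors and the tasks.

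By K\H{o}nig's theorem, the edges of a regular bipartite multigraph can be partitioned into perfect matchings. Choose one of these. If the root is active, choose the one that contains its operand of segment $0$ or its dummy. Each processor keeps its matched operand and performs the corresponding task. It sends at most $k$ operands and receives at most $k$. This completes the induction.

For the lower bound, all values of a processor after round $t$ depend on at most $(k+1)^t$ processors. The messages that the root receives in the first $h$ rounds thus carry at most $\sum_{t=1}^hk(k+1)^{t-1}=p-1$ distinct inputs. This completes at most one segment, and each later round completes at most $k$.
\end{proof}

\section{Conclusion}\label{conc}
In a one-ported bidirectional system, every reduction tree can be pipelined perfectly: the first result reaches the root after $h$ rounds, and one more arrives in each further round. Commutativity therefore saves no rounds, and neither does the freedom to change a balanced parenthesization from one segment to the next. The schedule has a closed form for balanced trees, needs two buffers, and sends at most one message per round into and out of each subtree.

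Our results are theoretical, and we have not measured an implementation. We do not know the exact number of rounds for a reduction in rank order in a unidirectional system with $p$ even, or in a $k$-ported system with arbitrary $p$.

\end{document}
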